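# A Constant Cost Advantage Suffices for Profitable Entry Deterrence under Proportional Demand and Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the model of Beresnev and Suslov, in which a leader and then a follower choose product lines and prices, and ask what guarantees the leader a profit. Suppose that each consumer buys the same quantity whichever product he chooses, and that the leader can make every product of the follower at a fixed cost more than 20 times smaller. We prove that, whenever the leader could profit as a monopolist, it has a profitable product line that keeps the follower out of the market. The preference orders, the prices, and the numbers of products and consumers are arbitrary. With 40 in place of 20, such a line can be found in deterministic polynomial time. No constant below 2 suffices. If the quantities may depend arbitrarily on the products, then no constant suffices at all: the advantage needed for profitable deterrence grows linearly with the number of product types.

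**Key words:** market competition, competitive facility location, bilevel programming, entry deterrence, sustainable monopoly, stable committee

## INTRODUCTION

In a Stackelberg game [1], the leader commits to a decision and the follower answers it. Beresnev and Suslov [2] used this scheme to describe two companies that select products and prices, pay a fixed cost for each product, and sell to consumers with arbitrary preference orders. They gave an upper bound for the leader's profit and a local search algorithm, developed further in [3]. These methods do not guarantee a profitable decision. The leader's problem is $\Sigma_2^P$-hard [4]. Even without a follower and fixed costs, it is NP-hard to approximate within $m^{1-\varepsilon}$, where $m$ is the number of product types [5].

In this article we ask when the leader can earn anything at all. Moving first is a handicap, since the follower can undercut prices and exploit cycles in the preferences. Filling the market with products keeps the follower out [6]. However, each added product has a fixed cost and may draw consumers away from more lucrative ones. Economists call a monopoly *sustainable* if it can cover its costs while leaving no profitable entry. Even a natural monopoly need not be sustainable [7], and the existence theorems in [8, 9] impose structural conditions on demand and costs.

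We show that a constant advantage in fixed costs replaces all conditions on the preferences and prices. Call the demand *proportional* if the quantity bought by a consumer does not depend on the product he chooses. This includes the usual case in which everybody buys one unit. Suppose that the leader can make each product of the follower at a fixed cost at least $\gamma$ times smaller. Under proportional demand and for $\gamma>20$, the leader can profitably exclude the follower whenever it could profit with no follower present. The result extends to real prices. If all unit margins are equal, it also places the bilevel optimum between the values of two ordinary facility location problems whose revenues differ by the factor $1-20/\gamma$.

The closest earlier results concern stable committees in voting. Jiang, Munagala, and Wang [10] proved that approximately stable committees exist for arbitrary preferences. For equal costs their constant was improved in [11], and then to about 4.91 by the method of Song, Nguyen, and Lin [12]; see [13]. For unequal costs Song and Nguyen [14] obtain 6.24, and 11.6 in polynomial time.

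In our terms, these theorems bound the cost of deterrence by the total volume of all consumers. This yields a profit with a constant advantage when all margins are equal and every consumer accepts every product. It does not do so in general, because most consumers may buy nothing and the margins may differ by any factor.

We borrow from [10–14] the combination of a fixed point, sampling, and recursion, including its numerical optimization, and from [14] the passage to a linear program. We add two steps.

- The cost is bounded by the volume of those consumers who actually switch to the new products.
- The products are treated in groups of increasing margin, so that the last payment of each consumer covers all the earlier charges to him.

Grouping by margins is standard in assortment optimization, where it loses a logarithm of the price range [5]. Here it loses a factor of 4.

Section 1 states the model. Section 2 solves an auxiliary problem about sales volumes. Section 3 contains the algorithm and the main theorems. Section 4 shows that neither the cost advantage nor the condition on the demand can be omitted.

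## 1. THE MATHEMATICAL MODEL

Let $I=\{1,\dots,m\}$ be the set of product types, a type being a kind of product together with its price. Let $J=\{1,\dots,n\}$ be the set of consumers. Consumer $j$ has a set $A_j\subseteq I$ of admissible types and a linear order $\succ_j$ on it. He buys the best admissible type on offer, if there is one. Selling type $i\in A_j$ to him brings the revenue

$$p_{ij}=q_{ij}(c_i-a_i)>0,$$

where $q_{ij}$ is the quantity, $c_i$ is the price, and $a_i$ is the unit cost.

The fixed costs of type $i$ are $f_i\in(0,\infty]$ for the leader and $g_i\in(0,\infty]$ for the follower. Let $I_L$ and $I_F$ be the sets on which they are finite. For a vector $v$ and a set $S$, we write $v(S)=\sum_{i\in S}v_i$.

For $X\subseteq I$, the notation $k\succ_j X$ means that $k\in A_j$ and $k\succ_j i$ for all $i\in X\cap A_j$. The revenue of type $k$, when added to $X$, is

$$V_k(X)=\sum_{j\,\mid\,k\succ_j X}p_{kj}.$$

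This quantity does not increase as $X$ grows, and it vanishes for $k\in X$. The revenue of $i$ within $X$ is $r_i(X)=V_i(X\setminus\{i\})$ for $i\in X$, and $r_i(X)=0$ otherwise. Put $R(X)=\sum_i r_i(X)$.

The leader chooses $X\subseteq I_L$. The follower then chooses $Z\subseteq I_F\setminus X$ to maximize

$$\sum_{k\in Z}r_k(X\cup Z)-g(Z).$$

Let $O(X)$ be the set of its optimal answers. As in [2], ties are resolved against the leader, whose problem is

$$L^*=\max_{X\subseteq I_L}L(X),\qquad L(X)=\min_{Z\in O(X)}\sum_{i\in X}r_i(X\cup Z)-f(X). \tag{1}$$

The monopoly profit is $M^*=\max_{X\subseteq I_L}\{R(X)-f(X)\}$. Clearly, $0\le L^*\le M^*$. Since $r_i(X)\le V_i(\varnothing)$, we have $M^*>0$ if and only if

$$V_i(\varnothing)>f_i\quad\text{for some } i\in I. \tag{2}$$

Call $X$ *deterring* if $V_k(X)<g_k$ for all $k\in I_F$.

**Lemma 1.** *A set $X\subseteq I_L$ is deterring if and only if $O(X)=\{\varnothing\}$. In this case $L(X)=R(X)-f(X)$.*

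*Proof.* If $X$ is deterring, then a nonempty answer $Z$ earns at most $\sum_{k\in Z}(V_k(X)-g_k)<0$. If $V_k(X)\ge g_k$ for some $k\in I_F$, then $k\notin X$, and the answer $\{k\}$ is at least as good as the empty one. □

We say that the leader has *advantage* $\gamma$ if

$$\gamma f_i\le g_i\quad\text{for all } i\in I_F. \tag{3}$$

In particular, $I_F\subseteq I_L$. Without some condition of this sort, the follower could own a cheap exclusive product that everybody ranks first.

We call the demand *$Q$-proportional* if we are given positive numbers $w_j$ and $\pi_i$ such that

$$w_j\pi_i\le p_{ij}\le Qw_j\pi_i,\qquad j\in J,\ i\in A_j. \tag{4}$$

Proportional demand, $q_{ij}=w_j$, satisfies (4) with $Q=1$ and $\pi_i=c_i-a_i$. We refer to $w_j$ as the *volume* of consumer $j$ and to $\pi_i$ as the *margin* of type $i$. Condition (4) places no restriction on the sets $A_j$ or the orders $\succ_j$.

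In statements about running time, all finite data are rational and written in binary.

## 2. AN UPPER BOUND FOR THE COST OF MEETING QUOTAS

Consider an auxiliary problem without prices. We are given a nonempty finite set $K$ of types with *quotas* $b_k>0$. Each consumer $j\in J$ has a volume $w_j>0$ and a list $B_j\subseteq K$, possibly empty, ordered by $\succ_j$. For $Y\subseteq K$, put

$$d_k(Y)=w\big(\{j\mid k\in B_j,\ k\succ_j i\text{ for all } i\in Y\cap B_j\}\big),$$

$$N(Y)=\{j\mid Y\cap B_j\ne\varnothing\}.$$

We seek $Y$ such that $d_k(Y)<b_k$ for all $k$, while $b(Y)$ is at most a constant times the served volume $w(N(Y))$.

We begin with a fractional solution, which is a variant of the equilibria in [12–14]. For $x\in\mathbb R_+^K$ and $k\in B_j$, put

$$u_{kj}(x)=x_k+\sum_{i\in B_j\,\mid\, i\succ_j k}x_i,\qquad \mu_j(x)=\min\{1,x(B_j)\}.$$

**Lemma 2.** *Let $\kappa\in\{1.01,\,2\}$. There is $x\in\mathbb R_+^K$ such that*

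$$w\big(\{j\mid k\in B_j,\ u_{kj}(x)<1\}\big)\le b_k,\qquad k\in K, \tag{5}$$

$$\sum_{k\in K}b_kx_k\le\kappa\sum_{j\in J}w_j\mu_j(x). \tag{6}$$

*For $\kappa=2$, such a vector can be found in polynomial time.*

*Proof.* Define a function $h$ on $[0,\infty)$ as follows. For $\kappa=2$, put $h(t)=\max\{2-t,0\}$. For $\kappa=1.01$, let $h$ equal 1 on $[0,1]$, decrease linearly to 0 on $[1,1.02]$, and vanish afterwards. In both cases $h$ is continuous, nonnegative, nonincreasing, and at least 1 on $[0,1]$. Moreover,

$$H(t):=\int_0^t h(\tau)\,d\tau\le\kappa\min\{1,t\}.$$

Consider the continuous functions

$$D_k(x)=\sum_{j\,\mid\,k\in B_j}w_j\int_0^1h\big(u_{kj}(x)-\tau x_k\big)\,d\tau .$$

A change of variable gives

$$x_kD_k(x)=\sum_{j\,\mid\,k\in B_j}w_j\big[H(u_{kj}(x))-H(u_{kj}(x)-x_k)\big]\le\kappa w(J). \tag{7}$$

Choose $U>\kappa w(J)/\min_k b_k$. By Brouwer's theorem, the map of $[0,U]^K$ into itself with coordinates

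$$\min\big\{U,\ \max\{0,\ x_k+D_k(x)-b_k\}\big\}$$

has a fixed point $x$. If $x_k=U$, then $D_k(x)\ge b_k$, which contradicts (7). Hence, for every $k$, we have $D_k(x)\le b_k$, with equality if $x_k>0$.

Since $h$ is nonincreasing,

$$\sum_{j\,\mid\,k\in B_j}w_jh(u_{kj}(x))\le D_k(x)\le b_k. \tag{8}$$

This implies (5). Now sum the identity in (7) over $k$. The terms for each consumer telescope along his list, so

$$\sum_k b_kx_k=\sum_kx_kD_k(x)=\sum_jw_jH(x(B_j)).$$

This implies (6).

For $\kappa=2$, consider the following linear system in nonnegative variables $x_k$, $y_{kj}$, and $z_j$:

$$y_{kj}\ge2-u_{kj}(x)\quad(j\in J,\ k\in B_j),\qquad \sum_{j\,\mid\,k\in B_j}w_jy_{kj}\le b_k\quad(k\in K),$$

$$z_j\le1,\quad z_j\le x(B_j)\quad(j\in J),\qquad \sum_kb_kx_k\le2\sum_jw_jz_j .$$

It is feasible by (6) and (8), and each of its solutions satisfies (5) and (6). A solution can be found by linear programming. □

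**Lemma 3.** *For $C=5$, there is $Y\subseteq K$ such that*

$$d_k(Y)<b_k\quad\text{for all } k\in K,\qquad b(Y)\le C\,w(N(Y)). \tag{9}$$

*For $C=10$, such a set can be found in deterministic polynomial time.*

*Proof.* Take $\kappa=1.01$ for $C=5$ and $\kappa=2$ for $C=10$. In both cases

$$\tfrac{17}{24}C\ge\tfrac72\kappa. \tag{10}$$

We use induction on $|J|$, for all positive quotas at once. If $J=\varnothing$, take $Y=\varnothing$.

Let $J\ne\varnothing$. Apply Lemma 2 with the quotas $\frac57b_k$, and write $\mu_j=\mu_j(x)$ for the resulting vector $x$. Call consumer $j$ *full* if $\mu_j=1$. For a full consumer, let $T_j$ be the shortest initial segment of his list, read from the best type, with $x(T_j)\ge1$. For every other consumer, put $T_j=B_j$.

Given $Y_1\subseteq K$, define the disjoint sets

$$S=\{j\mid Y_1\cap T_j\ne\varnothing\},\qquad E=\{j\mid j\text{ is full},\ Y_1\cap T_j=\varnothing\}$$

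and the number

$$\Phi(Y_1)=C\,w(S)-\tfrac52C\,w(E)-b(Y_1).$$

We first find $Y_1$ with $\Phi(Y_1)\ge0$. Include each $k$ in $Y_1$ independently with probability $\min\{1,\frac52x_k\}$. By (6),

$$\mathbb E\,b(Y_1)\le\tfrac52\cdot\tfrac75\,\kappa\sum_jw_j\mu_j=\tfrac72\kappa\sum_jw_j\mu_j .$$

The probability that $Y_1$ misses $T_j$ is at most $e^{-5\mu_j/2}$. Note that $e^{-5/2}<\frac1{12}$. For a full consumer, this gives

$$\Pr(j\in S)-\tfrac52\Pr(j\in E)=1-\tfrac72\Pr(j\in E)\ge\tfrac{17}{24}=\tfrac{17}{24}\mu_j .$$

A consumer who is not full never belongs to $E$, and concavity gives

$$\Pr(j\in S)\ge1-e^{-5\mu_j/2}\ge(1-e^{-5/2})\mu_j\ge\tfrac{17}{24}\mu_j .$$

By (10), it follows that $\mathbb E\,\Phi(Y_1)\ge0$. Fix an outcome $Y_1$ with $\Phi(Y_1)\ge0$.

We have $E\ne J$, since otherwise $S=\varnothing$ and $\Phi(Y_1)<0$. Apply the induction hypothesis to the consumers in $E$, with the same lists and the quotas $\frac27b_k$. Let $Y_2$ be the resulting set, and let $E'\subseteq E$ consist of the consumers whose lists meet $Y_2$. We show that $Y=Y_1\cup Y_2$ satisfies (9).

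Suppose that a consumer $j\notin E$ is counted in $d_k(Y)$. If he is not full, then $u_{kj}(x)\le x(B_j)<1$. If he is full, then he prefers $k$ to some element of $Y_1\cap T_j$. Thus $k$ precedes the last element of $T_j$, and again $u_{kj}(x)<1$. By (5), these consumers contribute at most $\frac57b_k$ to $d_k(Y)$. The consumers in $E$ contribute less than $\frac27b_k$ by the choice of $Y_2$. Hence $d_k(Y)<b_k$.

The induction hypothesis also gives

$$b(Y_2)\le\tfrac72C\,w(E')\le C\,w(E')+\tfrac52C\,w(E).$$

Adding the inequality $b(Y_1)\le C\,w(S)-\frac52C\,w(E)$, we obtain

$$b(Y)\le C\big(w(S)+w(E')\big)\le C\,w(N(Y)).$$

It remains to check the running time for $C=10$. The recursion has at most $|J|$ nontrivial levels. At depth $\ell$, the linear system involves only the original lists and volumes and the numbers $\frac57(\frac27)^\ell b_k$, so its size is polynomial.

To find $Y_1$, decide on the types one at a time without decreasing the conditional expectation of $\Phi$. This expectation is computable exactly in polynomial time, because the probability of missing $T_j$ is a product of at most $|K|$ known rational numbers. □

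## 3. AN ALGORITHM FOR CONSTRUCTING A PROFITABLE DETERRING DECISION

Assume (4), and let $X_0\subseteq I$ be an initial set of types, possibly empty. For $k\in I_F$ and $s\in\mathbb Z$, put

$$b_k=\frac{g_k}{Q\pi_k},\qquad K_s=\{k\in I_F\setminus X_0\mid 2^s\le\pi_k<2^{s+1}\}.$$

For proportional demand, $b_k$ is the volume at which the follower breaks even on type $k$.

The algorithm starts with $X=X_0$. It makes one step for each nonempty group $K_s$, in *increasing* order of $s$. At step $s$, it forms the lists

$$B_j=\{k\in K_s\mid k\succ_jX\},\qquad j\in J.$$

It then applies Lemma 3 to $K_s$ with these lists, the volumes $w_j$, and the quotas $b_k$. The resulting set $Y_s$ is added to $X$.

**Theorem 1.** *Suppose that the demand is $Q$-proportional. For every $X_0\subseteq I$, there is $Y\subseteq I_F\setminus X_0$ such that $X=X_0\cup Y$ is deterring and*

$$g(Y)\le20\,Q\,R(X). \tag{11}$$

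*With 40 in place of 20, such a set can be found in deterministic polynomial time.*

*Proof.* Let $Y=\bigcup_sY_s$, and let $X^s$ be the current set after step $s$. For $k\in K_s$, the consumers with $k\succ_jX^s$ are exactly those counted in $d_k(Y_s)$ at that step. Therefore,

$$V_k(X)\le V_k(X^s)\le Q\pi_kd_k(Y_s)<Q\pi_kb_k=g_k .$$

For $k\in X_0$, we have $V_k(X)=0$. Thus $X$ is deterring.

Let $N_s$ be the set $N(Y_s)$ at step $s$. By (9),

$$g(Y_s)=Q\sum_{k\in Y_s}\pi_kb_k\le2^{s+1}QC\,w(N_s). \tag{12}$$

The definition of the lists shows that consumer $j$ changes his purchase at step $s$ if and only if $j\in N_s$. In that case his new purchase belongs to $Y_s$.

For $j\in J'=\bigcup_sN_s$, let $s(j)$ be the largest $s$ with $j\in N_s$. Since the steps go in increasing order, his purchase from the final set $X$ belongs to $Y_{s(j)}$. By (4), it brings at least $w_j2^{s(j)}$. Summing (12), we obtain

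$$g(Y)\le QC\sum_{j\in J'}w_j\sum_{s\le s(j)}2^{s+1}=4QC\sum_{j\in J'}w_j2^{s(j)}\le4QC\,R(X).$$

Taking $C=5$ gives (11). For $C=10$, the algorithm makes at most $m$ calls to a polynomial procedure. □

We can now prove the main result.

**Theorem 2.** *Suppose that the demand is $Q$-proportional and the leader has advantage $\gamma>20Q$. Then the following are equivalent:*

(a) *$M^*>0$;*

(b) *$L^*>0$;*

(c) *there is a deterring set $X\subseteq I_L$ with $L(X)>0$.*

*If $\gamma>40Q$ and these conditions hold, then a set as in* (c) *can be found in deterministic polynomial time.*

*Proof.* The implications (c)⇒(b)⇒(a) are immediate. Assume (a).

If the empty set is deterring, then so is every set. In this case take $X=\{i\}$ with $i$ from (2).

Otherwise, apply Theorem 1 with $X_0=\varnothing$. The resulting set $X\subseteq I_F\subseteq I_L$ is deterring and hence nonempty. Thus $g(X)>0$, and $R(X)>0$ by (11). Lemma 1 and (3) give

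$$L(X)\ge R(X)-\frac{g(X)}{\gamma}\ge\Big(1-\frac{20Q}{\gamma}\Big)R(X)>0 .$$

The same argument with the constant 40 proves the last claim. □

When all margins are equal, adding products cannot reduce the revenue. This gives a two-sided estimate of the optimal value of (1).

**Corollary 1.** *If the demand is proportional, all margins are equal, and the leader has advantage $\gamma>20$, then*

$$\max_{X\subseteq I_L}\Big\{\Big(1-\frac{20}{\gamma}\Big)R(X)-f(X)\Big\}\le L^*\le\max_{X\subseteq I_L}\{R(X)-f(X)\}.$$

*Proof.* Extend an arbitrary $X_0\subseteq I_L$ to $X=X_0\cup Y$ by Theorem 1. Then $R(X)\ge R(X_0)$ and

$$L(X)=R(X)-f(Y)-f(X_0)\ge(1-20/\gamma)R(X_0)-f(X_0).$$

The upper bound is the inequality $L^*\le M^*$. □

Theorem 1 allows some products to lose money. For $\gamma\ge20$, the next statement removes these losses on average, while deterrence holds in every outcome.

**Corollary 2.** *If the demand is proportional, then there is a probability distribution on the deterring subsets $X$ of $I_F$ such that*

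$$\mathbb E\,[\,r_i(X)\mid i\in X\,]\ge g_i/20$$

*for every type $i$ that is offered with positive probability.*

*Proof.* For each $i\in I_F$, multiply $\pi_i$, $g_i$, and all $p_{ij}$ by a number $\lambda_i>0$, keeping the preferences. The demand remains proportional, and the family of deterring sets does not change. By Theorem 1, some deterring $X\subseteq I_F$ satisfies

$$\sum_{i\in I_F}\lambda_i\big(20\,r_i(X)-g_i\mathbf 1[i\in X]\big)\ge0,$$

where $r_i$ and $g_i$ refer to the original market. There are finitely many sets $X$, so by continuity such a set exists for every $\lambda\ge0$. The minimax theorem now gives a distribution under which each expression in parentheses has nonnegative expectation. □

The constant in Theorem 1 does not depend on the number of prices, so we can also let the prices vary continuously. Consider finitely many kinds $t$, with unit costs $a_t$ and finite positive fixed costs $f_t$ and $g_t$. The types are all pairs $(t,c)$ with real $c>a_t$, and each company offers finitely many of them.

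Consumer $j$ buys $w_j$ units and admits $(t,c)$ if $c\le\bar c_{tj}$, where $\bar c_{tj}$ is a given finite price. His linear order is arbitrary, except that he prefers the cheaper of two offers of the same kind.

**Corollary 3.** *In this market with real prices, suppose that $\gamma f_t\le g_t$ for all $t$, where $\gamma>20$, and that some type is profitable for the leader when offered alone. Then the leader has a finite deterring set with positive profit.*

*Proof.* If the empty set is deterring, take the given type. Otherwise, choose $\beta>1$ with $20\beta<\gamma$. Form a finite market from the types $(t,c)$ whose margins $c-a_t$ are integer powers of $\beta$ and satisfy

$$\frac{g_t}{\beta\,w(J)}\le c-a_t\le\max_j\bar c_{tj}-a_t .$$

In this market give the follower the fixed costs $g_t/\beta$. Theorem 1 yields a set $X$ that is deterring there and satisfies $g(X)\le20\beta R(X)$.

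Suppose that $V_{(t,c)}(X)\ge g_t$ for some real $c$. Then $c-a_t\ge g_t/w(J)$ and $c\le\max_j\bar c_{tj}$. Rounding the margin down to a power of $\beta$ therefore gives a type of the finite market. This type attracts all the consumers attracted by $(t,c)$, so its revenue is at least $g_t/\beta$. This contradicts the choice of $X$.

Thus $X$ is deterring in the original market, and hence it is nonempty. Its profit is at least $(1-20\beta/\gamma)R(X)>0$. □

## 4. EXAMPLES AND LOWER BOUNDS

The first example shows why the order of the steps matters. There is one consumer, of volume 1, who prefers type 1 to type 2. The margins are $\pi_1=1$ and $\pi_2=P$. The fixed costs are $g_i=\pi_i/2$ and $f_i=g_i/\gamma$, where $\gamma>20$ and $P>2\gamma$.

The algorithm returns $\{1\}$, with the optimal profit $L^*=1-1/(2\gamma)$. Taking the groups in the opposite order would give $\{1,2\}$, with the negative profit $1-(P+1)/(2\gamma)$. Here $M^*=PL^*$. So, for unequal margins, no advantage secures a fixed share of the monopoly profit.

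Next we show that an advantage is needed even in the simplest markets.

**Theorem 3.** *For every $\gamma\in(0,2)$, there is a market with all $p_{ij}=1$ and advantage $\gamma$ in which $M^*>0$ and $L^*=0$.*

*Proof.* We use a Condorcet cycle. Let $I=J=\mathbb Z_m$, where $m\ge3$. Consumer $j$ admits all types and ranks them as $j\succ_jj+1\succ_j\dots\succ_jj-1$. Put $f_i=m/2$ and $g_i=m-2$. Then $M^*=m/2$, and $g_i/f_i=2-4/m\ge\gamma$ for large $m$.

If $|X|\ge2$, then $f(X)\ge m$, so $L(X)\le0$. If $X=\{i\}$, then the answer $\{i-1\}$ captures $m-1$ consumers and earns 1. Every optimal answer is therefore nonempty and has revenue at least $m-1$. Hence $L(X)\le1-m/2<0$. □

Finally, we allow arbitrary quantities $q_{ij}$. We use the following theorem of Erdős [15]. For each $r\ge1$, there is a tournament on $m=O(r^22^r)$ vertices in which, for every set $X$ of at most $r$ vertices, some vertex outside $X$ has arcs to all vertices of $X$.

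**Theorem 4.** *For arbitrary quantities $q_{ij}$, the following hold.*

(a) *If the leader has advantage $\gamma>m$ and $M^*>0$, then some deterring set has positive profit.*

(b) *For each integer $r\ge1$, there is a market with $m=2r+1$, advantage $r$, and $M^*>0$ in which no deterring set has positive profit.*

(c) *For each integer $r\ge1$, there is a market with $n=m=O(r^22^r)$, advantage $r$, and $M^*>0$ in which $L^*=0$.*

*Proof.* (a) As in Theorem 2, we may assume that the empty set is not deterring. Start with $X=\varnothing$ and scan $I_F$ in nondecreasing order of $g_k$, adding $k$ whenever $V_k(X)\ge g_k$. The final set is nonempty and deterring. For the last added type $k$, we have $r_k(X)\ge g_k$ and $g(X)\le mg_k$. Hence $L(X)\ge(1-m/\gamma)g_k>0$.

Parts (b) and (c) use a common construction. Each set $A_j$ has a distinguished element $e_j$, which consumer $j$ ranks last. The rest of his order is arbitrary. Put

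$$p_{ij}=\begin{cases}2r+1,& i=e_j,\\ 1/n,& i\in A_j\setminus\{e_j\},\end{cases}\qquad f_i=2,\qquad g_i=2r .$$

The advantage is $r$, and $M^*>0$ by (2). Call a sale of $e_j$ to consumer $j$ *large*. Such a sale occurs exactly when $e_j$ is the only element of $A_j$ on offer. All other sales together bring at most 1.

(b) The inclusion graph between the $r$-subsets and the $(r+1)$-subsets of $I$ is regular and bipartite, so it has a perfect matching. Introduce one consumer $j$ for each $(r+1)$-subset $A_j$. Choose $e_j$ so that $A_j\setminus\{e_j\}$ is the $r$-subset matched with $A_j$.

If $|X|\le r$, then $X$ misses some $A_j$. In that case $V_{e_j}(X)\ge2r+1$, and $X$ is not deterring.

If $|X|\ge r+1$, then the complement of $X$ contains at most one $r$-subset. The sets $A_j\setminus\{e_j\}$ are distinct, so there is at most one large sale. Thus $R(X)\le2r+2\le f(X)$.

(c) Let $I=J$ be the vertex set of the tournament above. Let $A_j$ consist of $e_j=j$ and all vertices with an arc to $j$. Any two offered types are joined by an arc, so there is at most one large sale in the whole market. If $|X|\ge r+1$, it follows that $L(X)\le2r+2-2|X|\le0$.

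Let $1\le|X|\le r$, and take $k\notin X$ with arcs to all of $X$. Then $A_k\cap X=\varnothing$, and the answer $\{k\}$ earns at least 1. Every optimal answer therefore has revenue greater than 1, so it makes the large sale. Hence $L(X)\le1-2|X|<0$. □

Parts (a) and (b) determine, up to a factor of about 2, the advantage needed for profitable deterrence in the general model. The market in (c) is $Q$-proportional with $Q=(2r+1)n$. Thus the threshold $20Q$ in Theorem 2 cannot be replaced by a function growing more slowly than $\log Q$.

Two gaps remain. For proportional demand, the best constant lies between 2 and 20. For general demand, if the leader is allowed to tolerate entry, the advantage needed for a positive profit lies between $(1-o(1))\log_2m$ and $m$.
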